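\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=3.5cm,vmargin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}[subsubsection]{Theorem}
\newtheorem{Pro}[subsubsection]{Proposition}
\newtheorem{De}[subsubsection]{Definition}
\newtheorem{Le}[subsubsection]{Lemma}
\newtheorem{Cor}[subsubsection]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\BL}{\textup{\textsf{(BL)}}}
\newcommand{\BLo}{\textup{\textsf{(BL$_0$)}}}
\newcommand{\UB}{\textup{\textsf{(UB)}}}
\newcommand{\pf}{\textbf{Proof:} }

\begin{document}

\title{Cramér's upper bound\\ and the convex Borel--Lebesgue property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without moment assumptions, Cramér's upper bound $\limsup \frac1n \log \mathbb{P}(\overline{X}_n \in A) \leqslant \sup_A s$ can fail, both for closed sets and for open sets. We determine the Borel sets $A \subset \R^d$ on which it holds for every law, in every separable Banach space containing $\R^d$ as an affine subspace (it suffices to test one extra dimension). They are exactly the sets with a \emph{convex Borel--Lebesgue property}, and on any other set the bound fails by an arbitrarily large amount. For open sets, or for discrete laws, the only obstruction is a sequence in $A$ whose averages of some fixed length have a closed convex hull disjoint from $A$. For bounded subsets of a separable Banach space, we give a similar characterization for the bound in which the supremum is taken over uniform neighbourhoods of $A$. In a separable reflexive space, a bounded closed set satisfies the usual bound for every law if and only if it is weakly compact.
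\end{abstract}

\section{Introduction}

Let $\overline{X}_n$ be the empirical means of i.i.d.\ random vectors, and let $s$ be their entropy. Since Bahadur and Zabell \cite{BaZ79}, a large part of Cramér's theory is known to need no integrability at all. In particular, the inequality
$$
\limsup_{n \to \infty} \frac1n \log \mathbb{P}\big(\overline{X}_n \in A\big) \leqslant \sup_A s
$$
holds for every law on a separable Banach space when $A$ is compact, or when $A$ is a finite-dimensional convex Borel set (\emph{cf.}\ also \cite{Bar78, Cer07, Pet11}). It does not hold for all sets: Slaby \cite{Sla88} gave an open counterexample in $\R^2$, and Dinwoodie \cite{Din91} a closed one in $\R^3$. The known remedies are conditions on the law, such as exponential moments, the regularity conditions of \cite{Sla88}, or the condition of Ney and Robinson \cite{NeR95} under which the level sets of $s$ can be approximated by polyhedra.

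\medskip

Petit \cite{Pet11} looks at the sets instead. He proves the upper bound for several classes of sets, and suggests in his introduction that compact sets should give way to a more natural class, defined by some convex form of the Borel--Lebesgue property. The purpose of this text is to identify that class. For finite-dimensional Borel sets, we formulate a covering property \BL{} and show that it is necessary and sufficient for the upper bound to hold whatever the law and the ambient space (Theorem \ref{main}). For open sets, or if only discrete laws are considered, it reduces to a test on sequences (Theorem \ref{disc}). We then treat bounded sets in infinite dimension (Theorem \ref{ban}); for bounded closed sets in a separable reflexive space, the answer is weak compactness. We know of no earlier necessary and sufficient condition bearing on the set alone.

\medskip

Sufficiency is easy: it follows from the inequality for convex sets, and separating a set from a level set of $s$ by finitely many convex sets is already the method of \cite{NeR95}. The work lies in the converse. A law made of an atom and of rare large jumps can send $\overline{X}_n$ into $A$ at almost no cost. But $s$ is concave, so it is then large at the averages of the points which are hit, and these averages may fall back into $A$. We therefore have to find, in an arbitrary set which violates \BL, many points whose averages all avoid the set. We first localize the failure of \BL{} along a flag of directions, and then select the points one at a time by extremal arguments. A second obstruction, invisible to discrete laws, comes from a perfect set theorem.

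\medskip

The sequences we construct are infinite relatives of the empty polytopes by which Hoffman \cite{Hof79} computes Helly numbers. In the complements we show that, for a locally finite set, the Helly number is the best constant in the non-asymptotic upper bound. Two questions are not settled here. We do not treat unbounded infinite-dimensional sets. And if $A$ spans $\R^d$ and only laws on $\R^d$ itself are allowed, \BL{} remains sufficient but is no longer necessary (\emph{cf.}\ Section \ref{extra}).

\section{Setting}

\subsection{Entropy and pressure}

Let $E$ be a real separable Banach space and $\mu$ a Borel probability on $E$. We write $\mu_n$ for the law of the mean $\overline{X}_n$ of $n$ independent vectors with law $\mu$. The \emph{pressure} and the \emph{entropy} are
$$
p(\lambda) = \log \int e^{\lambda} \, d\mu \quad (\lambda \in E^*), \qquad s(x) = \inf_{\lambda \in E^*} \big( p(\lambda) - \lambda(x) \big) \quad (x \in E).
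$$
Thus $-s = p^*$ is convex, non-negative and lower semicontinuous (l.s.c.). It is the rate function of the weak large deviations principle for $(\mu_n)$ \cite{BaZ79, Pet11}. We say that a Borel set $A$ satisfies the upper bound for $\mu$ if

\medskip

\UB{} $\displaystyle \qquad \limsup_{n \to \infty} \frac1n \log \mu_n(A) \leqslant \sup_A s$.

\medskip

For closed sets, this is the usual large deviations upper bound. A law is \emph{discrete} if it is carried by a countable set.

\begin{De}
A Borel set $A \subset \R^d$ is a \emph{Cramér set} if $\iota(A)$ satisfies \UB{} for every injective affine map $\iota$ from $\R^d$ into a separable Banach space $E$ and every probability on $E$.
\end{De}

Like compactness and convexity, this notion does not depend on an ambient space. We write $\hat x = (x,1) \in \R^{d+1}$ and $\hat A = A \times \{1\}$. Affine functions of $x$ are identified with linear functions of $\hat x$.

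\subsection{Convex covers and hollow sequences}

For $\varphi : \R^d \to \,]-\infty, +\infty]$, put $\dom(\varphi) = \{\varphi < +\infty\}$. We say that $A \subset \R^d$ has the \emph{convex Borel--Lebesgue property} if

\medskip

\BL{} for every convex l.s.c.\ function $\varphi$ and every real $a < \inf_A \varphi$, the set $A$ can be covered by finitely many convex Borel sets on which $\varphi > a$, together with countably many convex Borel sets on which $\varphi = +\infty$.

\medskip

Forgetting the points where $\varphi$ is infinite gives a weaker property:

\medskip

\BLo{} for every convex l.s.c.\ function $\varphi$ and every real $a < \inf_A \varphi$, the set $A \cap \dom(\varphi)$ can be covered by finitely many convex Borel sets on which $\varphi > a$.

\medskip

We use upper indices for sequences of points and lower indices for coordinates. Given a sequence $(x^j)_{j \geqslant 1}$ and an integer $m \geqslant 1$, let
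$$
H_m = \overline{\operatorname{conv}} \left\{ \frac{x^{j_1} + \cdots + x^{j_m}}{m} \, ; \, j_1 < \cdots < j_m \right\}.
$$
Every point of $H_m$ is a limit of finite convex combinations $\sum w_j x^j$ with all $w_j \leqslant 1/m$. A sequence of points of $A$ is \emph{hollow in $A$} if $H_m \cap A = \emptyset$ for some $m$.

\section{Cramér's theory without compactness}

\subsection{Statement of the main results}

\begin{Th}\label{main}
For a Borel set $A \subset \R^d$, the following are equivalent:\\
$\bullet$ $A$ is a Cramér set;\\
$\bullet$ $\hat A$ satisfies \UB{} for every probability on $\R^{d+1}$;\\
$\bullet$ $A$ has the property \BL.\\
If they fail, then for all $\eta \in \,]0,1[$ and $M > 0$ there is a probability on $\R^{d+1}$ such that
$$
\sup_{\hat A} s \leqslant -M \qquad \textrm{and} \qquad \forall n \geqslant 1 \quad \mu_n(\hat A) \geqslant \frac{\eta (1-\eta)^{n-1}}{n+1}.
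$$
\end{Th}

\textbf{Remark:} By the Hahn--Banach theorem, affine embeddings of $\R^{d+1}$ preserve the entropy. So if $A$ lies in a finite-dimensional affine subspace $V \neq E$ of a given separable Banach space $E$, then $A$ satisfies \UB{} for all laws on $E$ if and only if it has the property \BL{} in $V$.

\begin{Th}\label{disc}
For a Borel set $A \subset \R^d$, the following are equivalent:\\
$\bullet$ $\hat A$ satisfies \UB{} for every discrete probability on $\R^{d+1}$;\\
$\bullet$ $A$ has the property \BLo;\\
$\bullet$ no sequence is hollow in $A$.\\
If $A$ is open or countable, these conditions hold if and only if $A$ is a Cramér set.
\end{Th}

In infinite dimension we use the neighbourhoods $A^\delta = \{ x \, ; \, \operatorname{dist}(x,A) < \delta \}$, as in the extended upper bound of Borovkov and Mogulskii \cite{BoM10}. No extra dimension is needed here.

\begin{Th}\label{ban}
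Let $A$ be a non-empty bounded Borel subset of a separable Banach space $E \neq \{0\}$. The following are equivalent:\\
$\bullet$ for every probability on $E$ and every $\delta > 0$,
$$
\limsup_{n \to \infty} \frac1n \log \mu_n(A) \leqslant \sup_{A^\delta} s \, ;
$$
$\bullet$ for every convex set $K$ at positive distance from $A$, the set $A$ can be covered by finitely many open half-spaces disjoint from $K$.
\end{Th}

\begin{Cor}\label{refl}
A bounded closed subset of a separable Banach space which satisfies \UB{} for every probability is weakly closed. In a separable reflexive space, a bounded closed set satisfies \UB{} for every probability if and only if it is weakly compact.
\end{Cor}

\subsection{Examples of applications}

$\bullet$ \textbf{Compact sets and convex sets:} A compact set has the property \BL, by lower semicontinuity of $\varphi$. A convex Borel set covers itself. The property is preserved by finite unions and by intersection with a convex Borel set.

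$\bullet$ \textbf{Existence of the limit:} Petit \cite{Pet11} asks for which sets $\frac1n \log \mu_n(A)$ converges. If $A \subset \R^d$ is open and has no hollow sequence, Theorem \ref{disc} and the large deviations lower bound show that it converges to $\sup_A s$, for every law on $\R^d$.

$\bullet$ \textbf{Strictly convex hypersurfaces:} Let $C \subset \R^d$ be a closed convex set with non-empty interior, whose boundary contains no segment. A Borel set $A \subset \partial C$ is a Cramér set if and only if it is compact. Indeed, if $A$ is not compact, it contains distinct points $x^j$ which tend either to a point $z \notin A$, or to infinity in some direction. By Lemma \ref{clos} below, every point of $H_2$, except $z$ in the first case, is interior to $C$.

$\bullet$ \textbf{Products:} The product of a circle and a line is not a Cramér set, although one factor is compact and the other is convex. If the $\omega^j$ are distinct points of the circle, Lemma \ref{clos} shows that the sequence $(\omega^j, j)$ is hollow.

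\section{Proof of the main results}

We use the following facts on convex sets in finite dimension \cite[\S 6 and \S 8]{Roc70}. A segment from an interior point of a convex set to a point of its closure is interior, except perhaps for its endpoint. If a convex set contains a sequence which \emph{tends to infinity in the direction $e$}, \emph{i.e.}\ $\|x^j\| \to \infty$ and $x^j/\|x^j\| \to e$, then its closure and its interior are stable under addition of $\R_+ e$. If a non-empty sublevel set of a convex l.s.c.\ function is stable under addition of $\R_+e$, then so are all the others.

\subsection{Upper bound}

The first lemma is classical (\emph{cf.}\ \cite{Bar78, BaZ79, Csi84}).

\begin{Le}\label{conv}
If a probability on $\R^d$ has a first moment and is carried by a convex Borel set, then its barycenter belongs to this set. If $C \subset E$ is a finite-dimensional convex Borel set or an open half-space, then
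$$
\forall n \geqslant 1 \qquad \mu_n(C) \leqslant \exp \big( n \sup_C s \big).
$$
\end{Le}

\pf If the barycenter were outside the set, some hyperplane through it would have the set on one side. This hyperplane would carry the measure, and we conclude by induction on the dimension. For the second point, let $C'$ be the intersection of $C$ with a ball, with $\mu_n(C') > 0$. The barycenter $b$ of $\mu_n(\,\cdot\,|C')$ lies in $C$. Jensen's inequality gives $e^{np(\lambda)} \geqslant \mu_n(C') e^{n\lambda(b)}$ for all $\lambda$, so $\mu_n(C') \leqslant e^{ns(b)}$. It remains to let the ball grow.\qed

\begin{Pro}\label{suff}
A Borel set with the property \BL{} is a Cramér set. If it has the property \BLo, its images $\iota(A)$ satisfy \UB{} for every discrete law.
\end{Pro}

\pf Take $\varphi = -s \circ \iota$ and $a < \inf_A \varphi$. By Lemma \ref{conv}, the image of a convex Borel set on which $\varphi = +\infty$ is $\mu_n$-negligible. If the cover has $q$ other sets, then $\mu_n(\iota(A)) \leqslant q e^{-na}$ for all $n$. If $\mu$ is discrete, so is $\mu_n$, and Lemma \ref{conv} shows that $s$ is finite at each of its atoms. It then suffices to cover $A \cap \dom(\varphi)$.\qed

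\subsection{Laws with one jump}

Fix $\eta \in \,]0,1[$ and a sequence $(\rho_n)$ of probabilities on $A \subset \R^d$. The associated \emph{jump law} on $\R^{d+1}$ is
$$
\mu = (1-\eta) \delta_0 + \sum_{n \geqslant 1} \frac{\eta}{n(n+1)} \int \delta_{n \hat z} \, \rho_n(dz).
$$
If one of $X_1, \ldots, X_n$ is drawn from the $n$-th term of the sum and the others vanish, then $\overline{X}_n \in \hat A$. Hence
\begin{equation}\label{jump}
\mu_n(\hat A) \geqslant \frac{\eta (1-\eta)^{n-1}}{n+1}.
\end{equation}

\begin{Pro}\label{holl}
If some sequence is hollow in $A$, then for every $M$ there is a discrete jump law with $\sup_{\hat A} s \leqslant -M$.
\end{Pro}

\pf Suppose that $H_m \cap A = \emptyset$, and let $x \in A$. Choose an affine function $\ell$ with $\ell(x) = 1$ and $\ell \leqslant 0$ on $H_m$. Let $c$ be the infimum of the numbers $c'$ such that $\ell(x^j) > c'$ for fewer than $m$ indices. Then $-\infty < c \leqslant 0$, and fewer than $m$ indices satisfy $\ell(x^j) > c$. For any $\varepsilon > 0$, these can be completed to $m$ indices satisfying $\ell(x^j) > c - \varepsilon$. Since $\ell \leqslant 0$ on $H_m$, it follows that
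$$
\sum_j \big(\ell(x^j) - c\big)_+ \leqslant m |c|.
$$
Thus $\ell' = (\ell - c)/(1-c)$ satisfies $\ell'(x) = 1$, $\ell'(x^j) \leqslant m$ for all $j$, and $\ell'(x^j) \leqslant 0$ except for at most $m$ indices.

Put $t = M + \log 2$ and $\rho_n = N_n^{-1} \sum_{j \leqslant N_n} \delta_{x^j}$, where $N_n \geqslant m e^{tnm}$. This choice does not depend on $x$. We have $\int e^{tn\ell'} d\rho_n \leqslant 2$ for all $n$. So $p(t\ell') \leqslant \log 2$, and $s(\hat x) \leqslant \log 2 - t = -M$.\qed

\subsection{Localization}

We first describe the limit points of averages.

\begin{Le}\label{clos}
Let $(x^j)$ be a sequence in $\R^d$ and let $x \in H_m$. There are weights $w_j \in [0, 1/m]$ such that\\
$\bullet$ if $x^j \to 0$, then $x = \sum w_j x^j$ with $\sum w_j \leqslant 1$;\\
$\bullet$ if $x^j$ tends to infinity in the direction $e$, then $x \in \sum w_j x^j + \R_+ e$ with $\sum w_j = 1$, and the series converges absolutely.
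\end{Le}

\pf Write $x = \lim_n \sum_j w^{(n)}_j x^j$, and extract a subsequence so that $w^{(n)}_j \to w_j$ for each $j$. The first point is immediate. In the second case $\langle e, x^j \rangle \geqslant \|x^j\|/2$ for large $j$, so $\sum_j w_j^{(n)} \|x^j\|$ is bounded by a constant $c$. The terms with $j > J$ have total weight at most $c / \inf_{j > J} \|x^j\|$. Their sum is within $c \sup_{j > J} \big\| x^j/\|x^j\| - e \big\|$ of $\R_+ e$. Let $n$, then $J$, tend to infinity.\qed

\medskip

An \emph{ideal} is a non-empty family of sets which is stable under subsets and finite unions.

\begin{Le}\label{flag}
Let $\mathcal{I}$ be an ideal of subsets of $\R^d$ and let $B \notin \mathcal{I}$. There are an affine subspace $V$, of dimension $r$, and a basis $t_0, \ldots, t_r$ of the affine functions on $V$, containing the constant $1$, such that\\
$\bullet$ $B \cap W \in \mathcal{I}$ for every proper affine subspace $W$ of $V$;\\
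$\bullet$ $B \cap P_R \notin \mathcal{I}$ for every $R \geqslant 1$, where
$$
P_R = \{ x \in V \, ; \, t_i(x) > R \, t_{i+1}(x) \textrm{ for } 0 \leqslant i < r, \textrm{ and } t_r(x) > 0 \}.
$$
\end{Le}

\pf Choose $V$ of minimal dimension with $B \cap V \notin \mathcal{I}$. Let $\mathcal{U}$ be an ultrafilter on $B \cap V$ containing no set of $\mathcal{I}$. By minimality, no non-zero affine function on $V$ vanishes on a set of $\mathcal{U}$.

Consider a non-zero vector space of affine functions on $V$, with a basis. One element $t$ of this basis has the largest absolute value on a set of $\mathcal{U}$, and after a change of sign it is positive on a set of $\mathcal{U}$. Then $\ell \mapsto \lim_{\mathcal{U}} \ell/t$ is a non-zero linear form on the space. Start from all affine functions and pass repeatedly to the kernel. We obtain a basis $t_0, \ldots, t_r$, positive on a set of $\mathcal{U}$, with $\lim_{\mathcal{U}} t_{i+1}/t_i = 0$. Write $1 = \sum_{i \geqslant k} c_i t_i$ with $c_k \neq 0$. Then $\lim_{\mathcal{U}} 1/t_k = c_k > 0$, so we may replace $t_k$ by $1$. Each $B \cap P_R$ belongs to $\mathcal{U}$.\qed

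\medskip

Suppose now that \BLo{} or \BL{} fails for a pair $(\varphi, a)$. Replacing $\varphi$ by a multiple of $(\varphi - a)_+$, we may assume that $a = 0$, $\varphi \geqslant 0$, and $\varphi \geqslant 1$ on $A$. Put
$$
K = \{ \varphi = 0 \}, \qquad D = \dom(\varphi).
$$
In the case of \BLo, we apply Lemma \ref{flag} to $B = A \cap D$ and to the ideal of sets covered by finitely many convex Borel sets disjoint from $K$. In the case of \BL, we take $B = A$, and the covers may also contain countably many convex Borel sets disjoint from $D$.

In both cases we then work in $V$. We replace $A$, $K$ and $D$ by their traces on $V$, and interiors are relative to $V$. We have $r \geqslant 1$, since a point of $A$ is a convex set disjoint from $K$. If $t_k = 1$, the other $t_i$, in their order, are coordinates $x_1, \ldots, x_r$ which identify $V$ with $\R^r$, with basis $e_1, \ldots, e_r$. For large $R$, the open convex set $P_R$ is the region
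$$
x_1 \gg \cdots \gg x_k \gg 1 \gg x_{k+1} \gg \cdots \gg x_r > 0.
$$
As $R \to \infty$, its points tend to $0$ if $k = 0$, and to infinity in the direction $e_1$ if $k \geqslant 1$. A non-zero affine function is either positive throughout $P_R$ or negative throughout $P_R$, once $R$ is large. Since $P_R \notin \mathcal{I}$,
\begin{equation}\label{meet}
\forall R \geqslant 1 \qquad K \cap P_R \neq \emptyset.
\end{equation}
Consequently $K$ lies in no hyperplane, so it has non-empty interior. If $k = 0$, then $0 \in K$ because $K$ is closed.

\subsection{Construction of hollow sequences}

\begin{Pro}\label{geom}
If $A$ does not have the property \BLo, then some sequence is hollow in $A$.
\end{Pro}

\pf We keep the notation above; it suffices to find a hollow sequence in $V$. The open convex set $G = \inter \{ \varphi < 1 \}$ is disjoint from $A$, and $K \subset \overline{G}$. For $0 \leqslant h \leqslant k$, let $\pi_h$ be the projection which forgets the first $h$ coordinates. Put $Q_R^0 = V$ and, for $h \geqslant 1$,
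$$
Q^h_R = \{ x \, ; \, x_i \geqslant R x_{i+1} \textrm{ for } 1 \leqslant i < h, \textrm{ and } x_h \geqslant R \}.
$$
These closed convex sets contain $P_R$ and decrease with $R \geqslant 1$. Define
$$
G_h = \pi_h(G), \qquad A_h = \bigcap_{R \geqslant 1} \overline{\pi_h(A \cap Q_R^h)}.
$$
The set $G_h$ is open and convex, $A_h$ is closed, and $A_0 \cap G_0 = \emptyset$. By compactness:

\medskip

\textsf{(C)} if a compact set $Y$ is disjoint from $A_h$, there are $R$ and a closed neighbourhood $Y'$ of $Y$ such that $Q^h_R \cap \pi_h^{-1}(Y')$ is disjoint from $A$.

\medskip

We distinguish three cases, which cover all possibilities.

\bigskip

$\bullet$ \textbf{First case: $A_h$ meets $G_h$ for some $h \leqslant k$.} Take the least such $h$; thus $h \geqslant 1$. Write $x = (u,z)$ with $u \in \R^h$ and $z = \pi_h x$, and call $u_h$ the \emph{height} of $x$. Let $\Delta \subset G_h$ be a closed ball of positive radius centered at a point of $A_h$ (a single point if $h = r$).

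By (\ref{meet}), the closure of $G_{h-1}$ contains a sequence which tends to infinity in the direction $e_h$. So the open sets $\{ z \, ; \, (c,z) \in G_{h-1} \}$ increase with $c$. They cover $\Delta$, hence $[c, +\infty[ \, \times \Delta \subset G_{h-1}$ for some $c \geqslant 2$. This set is disjoint from $A_{h-1}$, and \textsf{(C)} gives
\begin{equation}\label{high}
\forall M \quad \exists R \qquad A \cap Q_R^{h-1} \cap \{ c \leqslant u_h \leqslant M, \ z \in \Delta \} = \emptyset.
\end{equation}

Let $\Gamma_R$ be the closed convex cone $\{ u \, ; \, u_i \geqslant R u_{i+1} \textrm{ for } i < h, \ u_h \geqslant 0 \}$. Put $\sigma_0 = 2c$ and $R_0 = 1$. We construct numbers $R_j \geqslant 2R_{j-1}$ and points $x^j = (u^j, z^j) \in A$, with $u^j \in \Gamma_{R_j/2}$, $z^j \in \Delta$, and heights $\sigma_j \geqslant 2\sigma_{j-1}$. Given the first $j-1$ points, consider
$$
L_j = \sum_{1 \leqslant i < j} [0, \tfrac18] \, u^i, \qquad S_j = \big\{ (u,z) \, ; \, u \in L_j + \Gamma_{R_j}, \ u_h \geqslant \sigma_{j-1}/2, \ z \in \Delta \big\},
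$$
where $L_1 = \{0\}$ and $R_j \geqslant 2R_{j-1}$ exceeds all coordinates of all points of $L_j$. The set $S_j$ is closed.

Let $(u,z) \in S_j$, and write $u = v + \gamma$ with $v \in L_j$ and $\gamma \in \Gamma_{R_j}$. Since $v_h \leqslant \sigma_{j-1}/4$, we have $\gamma_h \geqslant \sigma_{j-1}/4 \geqslant \max(v_h, 1)$. For $i < h$ we then have $\gamma_i \geqslant R_j \geqslant v_i$. So $\gamma \leqslant u \leqslant 2\gamma$ coordinatewise, which gives
$$
u \in \Gamma_{R_j/2} \qquad \textrm{and} \qquad (u,z) \in Q^{h-1}_{R_j/2}.
$$
By (\ref{high}), we can fix $R_j$ so large that all points of $A \cap S_j$ have height at least $2\sigma_{j-1}$. The set $A \cap S_j$ is not empty, because the center of $\Delta$ belongs to $A_h$. Choose $x^j \in A \cap S_j$ whose height $\sigma_j$ is less than twice the infimum of the heights on $A \cap S_j$. Then the closed set
$$
T_j = S_j \cap \{ u_h \leqslant \sigma_j/2 \}
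$$
is disjoint from $A$.

Now let $(u,z) = \sum w_i x^i$ be a finite convex combination with all $w_i \leqslant 1/16$. Choose $j \geqslant 1$ with $\sigma_{j-1}/2 \leqslant u_h \leqslant \sigma_j/2$. We have
$$
\sum_{i<j} w_i u^i \in \tfrac12 L_j, \qquad w_j u^j \in \tfrac12 L_j + \Gamma_{R_j}, \qquad \sum_{i>j} w_i u^i \in \Gamma_{R_j},
$$
and $z \in \Delta$. Hence $(u,z) \in T_j$. A bounded set meets only finitely many $T_j$, so their union is closed and contains $H_{16}$. The sequence is hollow.

\bigskip

$\bullet$ \textbf{Second case: $A_k \cap G_k = \emptyset$, and $A \cap \inter D$ meets every $P_R$.} Here $k < r$, since otherwise $A_k$ and $G_k$ would both be the one-point space. Write $\pi = \pi_k$, and let $|\cdot|$ be the $\ell^1$ norm on $\R^{r-k}$, which is additive on the positive orthant. Consider the open convex cone
$$
\Sigma = \{ z \in \,]0,+\infty[^{\,r-k} \, ; \, tz \in G_k \textrm{ for some } t > 0 \}.
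$$
By (\ref{meet}), $0$ is in the closure of $\pi(K)$, hence in that of $G_k$. So the open sets $\{ z \, ; \, tz \in G_k \}$ increase as $t \downarrow 0$. They cover $\Sigma$, and compactness gives:

\medskip

\textsf{(F$_1$)} for every closed cone $\Sigma' \subset \Sigma \cup \{0\}$, there is $\delta > 0$ such that no point $z \in \Sigma'$ with $0 < |z| \leqslant \delta$ belongs to $A_k$.

\medskip

We also have:

\medskip

\textsf{(F$_2$)} for every $R$, there is $x \in A \cap P_R$ with $\pi x \in \Sigma$.

\medskip

Indeed, take $x \in A \cap P_R \cap \inter D$. The function $\varphi$ is bounded on an open ball $U$ around $x$. So there is $t \in \,]0,1[$ such that $tU + (1-t)y \subset G$ for all $y \in K$. Choosing $y$ with $\pi y$ small enough, we get $t \pi x \in G_k$.

\medskip

We now construct points $x^j \in A \cap Q_1^k$, with $z^j = \pi x^j \in \Sigma$, such that
\begin{equation}\label{zono}
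Z_j \cap A_k \subset \{0\}, \qquad \textrm{where} \quad Z_j = \sum_{1 \leqslant i \leqslant j} [0, \tfrac14] \, z^i, \quad Z_0 = \{0\}.
\end{equation}
Assume that $x^1, \ldots, x^j$ have been chosen. We first claim that there is $\eta_j > 0$ such that
\begin{equation}\label{stab}
z \in Z_j \setminus \{0\}, \quad v \in \overline{\Sigma}, \quad |v| \leqslant \min(|z|, \eta_j) \quad \Longrightarrow \quad z + v \notin A_k.
\end{equation}
Write $\cone(\cdot)$ for the generated convex cone. The sums $z+v$ with $z \in \cone(z^1, \ldots, z^j)$, $v \in \overline{\Sigma}$ and $|v| \leqslant |z|$ form a closed cone in $\Sigma \cup \{0\}$. So \textsf{(F$_1$)} proves the claim for $|z| \leqslant \delta/2$. The points of $Z_j$ with $|z| \geqslant \delta/2$ form a compact set disjoint from $A_k$, which proves it for the remaining $z$.

Next we claim that, for every $R$, there is $x^{j+1} \in A \cap Q_R^k$ with $z^{j+1} \in \Sigma$, $|z^{j+1}| < 1/R$, and
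\begin{equation}\label{mini}
\cone(z^1, \ldots, z^{j+1}) \cap A_k \cap \{ 0 < |z| \leqslant |z^{j+1}|/2 \} = \emptyset.
\end{equation}
By \textsf{(F$_2$)}, some point $x$ satisfies all these conditions except perhaps (\ref{mini}). Suppose that it violates (\ref{mini}), and put $\Sigma' = \cone(z^1, \ldots, z^j, \pi x)$. By \textsf{(F$_1$)}, the set $\Sigma' \cap A_k \setminus \{0\}$ has a point $b$ of least norm, and $|b| \leqslant |\pi x|/2$. Since $b \in A_k \cap \Sigma$, there are points of $A \cap Q^k_R$ whose projections $b^n \in \Sigma$ tend to $b$. Any of them with $n$ large is suitable. Otherwise, along a subsequence, we would find
$$
f^n \in A_k \cap \cone(z^1, \ldots, z^j, b^n), \qquad 0 < |f^n| \leqslant |b^n|/2.
$$
For large $n$ these cones lie in a single closed cone contained in $\Sigma \cup \{0\}$, so $|f^n|$ is bounded below by \textsf{(F$_1$)}. The coefficients of $f^n$ are bounded, by additivity of the norm. A limit point $f$ of $(f^n)$ would then belong to $\Sigma' \cap A_k$ and satisfy $0 < |f| \leqslant |b|/2$, contrary to the choice of $b$.

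If $R$ is large, so that $|z^{j+1}| \leqslant \eta_j$, then (\ref{zono}) holds at rank $j+1$. Indeed, let $z + v \neq 0$, with $z \in Z_j$ and $v \in [0, \frac14] z^{j+1}$. If $|v| \leqslant |z|$, we apply (\ref{stab}). If not, $|z+v| \leqslant |z^{j+1}|/2$ and we apply (\ref{mini}).

As $R$ is arbitrary at each step, we can require
$$
\forall i > j \qquad |z^i| \leqslant \min\big(|z^j|, 2^{-i} \eta_j\big).
$$

Suppose that $k = 0$, so that $x^j = z^j \to 0$ and $A_k = \overline{A}$. By Lemma \ref{clos}, a point of $H_4$ has the form $\sum w_i z^i$ with $w_i \in [0,\frac14]$. If it is $0$, it lies in $K$ and so not in $A$. If it is not $0$, then (\ref{stab}) applies to its $j$-th partial sum and remainder, for large $j$. Hence $H_4 \cap A = \emptyset$.

Suppose that $k \geqslant 1$. We then add one requirement to the induction. Once $x^j$ is chosen, the compact set $Y_j = \{ z \in Z_j \, ; \, |z| \geqslant |z^j|/4 \}$ is disjoint from $A_k$. By \textsf{(C)}, after decreasing $\eta_j$, there is $R_j \geqslant j$ such that the closed set
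$$
T_j = \{ x \in Q^k_{R_j} \, ; \, \operatorname{dist}(\pi x, Y_j) \leqslant \eta_j \}
$$
is disjoint from $A$. Let $R'_j \geqslant 4R_j$ exceed all coordinates of $x^1, \ldots, x^j$. Then
$$
\theta \operatorname{conv}(x^1, \ldots, x^j) + (1-\theta) Q^k_{R'_j} \subset Q^k_{R_j} \qquad (0 \leqslant \theta \leqslant 1/2).
$$
We choose all later points in $Q^k_{R'_j}$. Consider a finite convex combination $x = \sum w_i x^i$ with all $w_i \leqslant 1/4$, and take $j$ such that $\theta = \sum_{i \leqslant j} w_i \in [\frac14, \frac12]$. Then $x \in Q^k_{R_j}$, $\sum_{i \leqslant j} w_i z^i \in Y_j$, and $|\sum_{i>j} w_i z^i| \leqslant \eta_j$. So $x \in T_j$. Since $R_j \to \infty$, the union of the $T_j$ is closed, and again $H_4 \cap A = \emptyset$.

\bigskip

$\bullet$ \textbf{Third case: $A \cap \inter D$ is disjoint from some $P_R$.} Put $C = D \cap P_R$, so that $A \cap \inter C = \emptyset$. By Lemma \ref{flag}, no set $A \cap D \cap P_{R+j}$ is contained in finitely many hyperplanes. We can therefore choose points $y^j \in A \cap D \cap P_{R+j}$, any $r+1$ of which are affinely independent. A convergent convex combination of the $y^j$ and of points of $\overline{C}$ lies in $\inter C$ as soon as $r+1$ of the $y^j$ have positive weight.

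If $k \geqslant 1$, then $\inter C + \R_+ e_1 \subset \inter C$. Lemma \ref{clos}, applied to $(y^j)$, gives $H_{r+1} \subset \inter C$. So $(y^j)$ is hollow.

Let $k = 0$. Then $y^j \to 0$ and $0 \in K \cap \overline{C}$. Consider the sums $\sum c_j y^j$ with $c_j \geqslant 0$ and $\sum c_j \leqslant 1$, and call $\{ j \, ; \, c_j > 0 \}$ the support of such a sum. A sum which belongs to $A$ has a support of size at most $r$. Let $q$ be the largest integer such that, for every $J$, some sum in $A$ has a support of size $q$ contained in $[J, +\infty[$. Then $1 \leqslant q \leqslant r$. Moreover, there is $J_0$ such that no sum in $A$ has a support of size greater than $q$ contained in $[J_0, +\infty[$.

Choose sums $x^i \in A$ whose supports are disjoint, of size $q$, and contained in $[J_0, +\infty[$. Then $x^i \to 0$. Since $x^i \in D$ and $\varphi(0) = 0$, we have $t x^i \notin A$ for small $t \geqslant 0$. Replacing $x^i$ by a suitable point of $A \cap \,]0,1] \, x^i$, we may assume that $t x^i \notin A$ for $0 \leqslant t \leqslant 1/2$. By Lemma \ref{clos}, applied to $(x^i)$, a point of $H_2$ has the form $\sum w_i x^i$ with $w_i \in [0, \frac12]$ and $\sum w_i \leqslant 1$. If at most one $w_i$ is positive, this point is not in $A$, by the last choice. Otherwise it is a sum whose support has more than $q$ elements, so it is not in $A$ either.\qed

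\subsection{The diffuse obstruction}

We need Mycielski's theorem \cite[Theorem 19.1]{Kec95}: if $Z$ is a non-empty Polish space without isolated points and $O \subset Z^q$ is open and dense, then $Z$ contains a Cantor set all of whose $q$-tuples of distinct points belong to $O$. The next lemma is related to a result of \cite{EKM89} on analytic plane sets which cannot be covered by countably many lines.

\begin{Le}\label{diff}
Let $D \subset \R^r$ be convex, and let $\mathcal{N}$ be the family of sets covered by countably many convex Borel sets disjoint from $D$. If a Borel set $B$ is disjoint from $D$ and $B \notin \mathcal{N}$, then a compact subset of $B$ carries a probability which vanishes on every convex Borel set disjoint from $D$.
\end{Le}

\pf Let $W$ be an affine subspace of minimal dimension $w$ with $B \cap W \notin \mathcal{N}$. Then $w \geqslant 1$. The set $W \setminus \overline{D \cap W}$ is a countable union of balls of $W$, so $B' = B \cap \overline{D \cap W}$ is not in $\mathcal{N}$. The intersection of $B'$ with any hyperplane of $W$ is in $\mathcal{N}$.

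Write $B' = g(Z_0)$, with $Z_0$ Polish and $g$ continuous. Remove from $Z_0$ the union of all open sets whose image is in $\mathcal{N}$. By second countability, the image of this union is in $\mathcal{N}$. So the remaining closed set $Z$ is non-empty, and no non-empty open subset of $Z$ is mapped into a hyperplane of $W$. It follows that $Z$ has no isolated point, and that the $(w+1)$-tuples with affinely independent images form a dense open subset of $Z^{w+1}$.

Take an atomless probability on the Cantor set given by Mycielski's theorem. Its image under $g$ is carried by a compact subset of $B'$ and vanishes on the hyperplanes of $W$. By separation in $W$, a convex set disjoint from $D$ meets $\overline{D \cap W}$ only inside such a hyperplane.\qed

\begin{Pro}\label{second}
Let $A$ be a Borel set with the property \BLo{} but not the property \BL. Then $A$ is neither open nor countable, and there is a jump law with $s = -\infty$ on $\hat A$.
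\end{Pro}

\pf Localize the failure of \BL{} as after Lemma \ref{flag}. By \BLo, the set $A \cap D$ is covered by finitely many non-empty convex subsets $C_i$ of $V$ disjoint from $K$. Choose non-zero affine functions $\ell_i$ on $V$ with $\ell_i \leqslant 0$ on $K$ and $\ell_i \geqslant 0$ on $C_i$. By (\ref{meet}), they are all negative on $P_R$ for some $R$, which we fix. Hence
\begin{equation}\label{void}
A \cap D \cap P_R = \emptyset.
\end{equation}
Each set $A \cap P_{R+n}$ is thus disjoint from $D$, and it is not in $\mathcal{N}$, since $\mathcal{N} \subset \mathcal{I}$. This is impossible if $A$ is open or countable. Let $\rho_n$ be the probability on $A \cap P_{R+n}$ given by Lemma \ref{diff}, and let $\mu$ be the associated jump law.

\medskip

$\bullet$ Let $\nu \ll \sum_n \rho_n$ be a probability with a first moment. We claim that its barycenter $b$ lies in $D \cap P_R$. It lies in $P_R$ by Lemma \ref{conv}. If $b \notin D$, there is a convex Borel set $D' \supset D$ with convex complement and $b \notin D'$. To construct it, take a hyperplane through $b$ with $D$ on one side, keep the open half-space on that side, and proceed by induction inside the hyperplane. The complement of $D'$ is $\rho_n$-negligible for every $n$. So $\nu(D') = 1$, which contradicts Lemma \ref{conv}.

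\medskip

$\bullet$ For $y \in \R^{d+1}$, let $J(y)$ be the infimum of $\int f \log f \, d\mu$ over the probability densities $f$ with bounded support such that $f\mu$ has barycenter $y$. The function $J$ is convex and non-negative. The Gibbs variational formula and monotone convergence give $J^* = p$. Hence $-s = J^{**}$ is the l.s.c.\ regularization of $J$.

Suppose that $s(\hat x) > -\infty$. There are then densities $f_j$ with $\sup_j \int f_j \log f_j \, d\mu < \infty$, whose barycenters tend to $\hat x$. They are uniformly integrable, so we may assume that $f_j \to f$ weakly in $L^1(\mu)$. All these barycenters lie in the linear span of $V \times \{1\}$, on which $t_0, \ldots, t_r$ are linear coordinates. In particular $x \in V$.

Let $\mu^{(N)}$ be the part of $\mu$ formed by the atom at the origin and the first $N$ terms. It has compact support, and $\mu - \mu^{(N)}$ is carried by the closed convex cone
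$$
\Lambda_N = \{ 0 \leqslant t_i \leqslant t_0/N \textrm{ for } 1 \leqslant i \leqslant r \}.
$$
Letting $j \to \infty$, we get $\hat x - \int y f(y) \, \mu^{(N)}(dy) \in \Lambda_N$. So $t_0 f$ is $\mu$-integrable, and therefore so is each $t_i f$. Letting $N \to \infty$, we obtain
$$
\hat x = \int \hat z \, \nu(dz) + \tau e, \qquad \nu(dz) = \sum_{n \geqslant 1} \frac{\eta}{n+1} f(n \hat z) \, \rho_n(dz),
$$
where $\tau \geqslant 0$ and $e$ is the vector with coordinates $t_0 = 1$, $t_1 = \cdots = t_r = 0$. The measure $\nu$ is finite and has a first moment.

\medskip

$\bullet$ If $k \geqslant 1$, the coordinate $t_k$ shows that $\nu$ is a probability. So $x = b + \tau e_1$ with $b \in D \cap P_R$. The set $P_R$ is stable under addition of $\R_+ e_1$. So is $K$, by (\ref{meet}), and hence so is $D$. Thus $x \in D \cap P_R$.

If $k = 0$, then $\nu$ has mass $1 - \tau$. In the coordinates of $V$, either $x = 0 \in K$, or $x = (1-\tau) b$ with $\tau < 1$ and $b \in D \cap P_R$; in the latter case $x \in D \cap P_R$ again.

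In all cases $x \notin A$, by (\ref{void}) and because $K \cap A = \emptyset$.\qed

\medskip

\textbf{Proof of Theorems \ref{main} and \ref{disc}:} By Proposition \ref{suff}, \BLo{} implies the upper bound for discrete laws. This bound excludes hollow sequences, by Proposition \ref{holl} and (\ref{jump}). The absence of hollow sequences implies \BLo, by Proposition \ref{geom}. This proves the equivalences of Theorem \ref{disc}.

By Proposition \ref{suff}, a set with the property \BL{} is a Cramér set, and then $\hat A$ satisfies \UB{} for all laws. If \BL{} fails, we obtain a jump law with $\sup_{\hat A} s \leqslant -M$, from Propositions \ref{geom} and \ref{holl} when \BLo{} fails, and from Proposition \ref{second} when it holds. With (\ref{jump}), this proves Theorem \ref{main}. Finally, Proposition \ref{second} shows that \BLo{} and \BL{} coincide for open sets and for countable sets.\qed

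\subsection{Bounded sets in Banach spaces}

\textbf{Proof of Theorem \ref{ban}:} Assume the covering property, and let $a$ be a real number with $-a > \sup_{A^\delta} s$. The convex set $K = \{ s \geqslant -a \}$ is at distance at least $\delta$ from $A$. By Lemma \ref{conv}, an open half-space disjoint from $K$ has $\mu_n$-measure at most $e^{-na}$. The upper bound follows.

Conversely, suppose that the covering property fails for a convex set $K$, which is then non-empty. After a translation, $0 \in K$. Let $M = \sup_A \|x\|$. Let $\mathcal{L}$ be the set of affine functions $\ell = \lambda - c$ such that $\|\lambda\| \leqslant 1$, $0 \leqslant c \leqslant M$, and $\ell \leqslant 0$ on $K$. It is compact and metrizable for pointwise convergence. By the Hahn--Banach theorem, $\max_{\ell \in \mathcal{L}} \ell(x) = \operatorname{dist}(x,K)$ for $x \in A$. We claim that there are $\delta > 0$ and $\mathcal{L}' \subset \mathcal{L}$ such that
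\begin{equation}\label{fam}
\forall x \in A \quad \sup_{\ell \in \mathcal{L}'} \ell(x) > 3\delta, \qquad \textrm{and} \qquad \inf_\rho \sup_{\ell \in \mathcal{L}'} \int \ell_+ \, d\rho = 0,
\end{equation}
where $\rho$ ranges over the finitely supported probabilities on $A$.

\medskip

$\bullet$ If $\mathcal{L}$ itself is not suitable, there is $\zeta > 0$ such that every convex combination of the functions $\ell \mapsto \ell(x)_+$, $x \in A$, has a maximum at least $\zeta$ on $\mathcal{L}$. As in the proof of Pietsch's domination theorem, we separate these combinations from the open convex set $\{ f \, ; \, \max f < \zeta \}$ in $\mathcal{C}(\mathcal{L})$. This gives a probability $\pi$ on $\mathcal{L}$ with $\int \ell(x)_+ \, \pi(d\ell) \geqslant \zeta$ for all $x \in A$.

Let $Tx \in L^2(\pi)$ be the function $\ell \mapsto \ell(x)$; we have $\|Tx\| \leqslant 2M$ on $A$. For $h \geqslant 0$ in the unit ball of $L^2(\pi)$, the function $\ell_h = \langle h, T\,\cdot\, \rangle$ belongs to $\mathcal{L}$. Let $\mathcal{L}'$ be the family of these functions. On $A$ we have $\sup_h \ell_h(x) = \|(Tx)_+\| \geqslant \zeta$, which gives the first half of (\ref{fam}).

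Let $(h_i)$ be dense among such $h$. Since the covering property fails, there are $x^j \in A$ with $\ell_{h_i}(x^j) \leqslant 0$ for all $i \leqslant j$. Along a subsequence, $Tx^j$ converges weakly to some $g$, and $g \leqslant 0$. The vectors $v^j = Tx^j - g$ tend weakly to $0$ and have norm at most $4M$. After a further extraction, $\sum_{i \neq j} |\langle v^i, v^j \rangle| \leqslant M^2$. Every subsum of $v^1 + \cdots + v^N$ then has norm at most $5M\sqrt{N}$. Hence, for all $h$,
$$
\frac1N \sum_{j \leqslant N} \ell_h(x^j)_+ \leqslant \frac1N \sum_{j \leqslant N} \langle h, v^j \rangle_+ \leqslant \frac{5M}{\sqrt{N}}.
$$
This proves (\ref{fam}).

\medskip

$\bullet$ Fix $a > 0$. Since $\ell_+ \leqslant M$ on $A$, (\ref{fam}) provides probabilities $\rho_n$ on $A$ with $\int e^{na\ell_+/\delta} d\rho_n \leqslant 2$ for all $\ell \in \mathcal{L}'$. Define
$$
\mu = q_0 \delta_0 + \sum_{n \geqslant 1} q_n \int \delta_{nz} \, \rho_n(dz), \qquad q_n = 2^{-n-1} e^{-an}, \quad q_0 = 1 - \sum_{n \geqslant 1} q_n \geqslant \frac12.
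$$
Then $\mu_n(A) \geqslant q_n q_0^{n-1} \geqslant 4^{-n} e^{-an}$.

Let $x \in A^\delta$. Choose $\ell = \lambda - c \in \mathcal{L}'$ with $\ell(x) \geqslant 2\delta$, and put $\lambda' = a\lambda/(c+\delta)$. Since $\lambda' \leqslant a + a\ell_+/\delta$, we have $e^{p(\lambda')} \leqslant 1 + 2\sum_{n \geqslant 1} q_n e^{an} = 2$. Therefore
$$
s(x) \leqslant \log 2 - a \, \frac{c + 2\delta}{c+\delta} \leqslant \log 2 - a - \frac{a\delta}{M + \delta}.
$$
The upper bound fails as soon as $a\delta/(M+\delta) > \log 8$.\qed

\medskip

\textbf{Remark:} This law is discrete and satisfies $\int e^{a\|x\|/M} d\mu < \infty$. So assuming one exponential moment does not enlarge the class of sets in Theorem \ref{ban}.

\medskip

\textbf{Proof of Corollary \ref{refl}:} Let $A$ be bounded and closed, and satisfy \UB{} for every law. Given $y \notin A$, apply Theorem \ref{ban} with a small ball around $y$ as $K$. We obtain a finite cover of $A$ by half-spaces $\{ \lambda_i > c_i \}$ with $\lambda_i(y) < c_i$. So $A$ is weakly closed, and it is weakly compact if $E$ is reflexive. The converse is the usual argument. If $A$ is weakly compact and $-a > \sup_A s$, the open half-spaces disjoint from the closed convex set $\{ s \geqslant -a \}$ cover $A$. Finitely many of them suffice, and Lemma \ref{conv} applies.\qed

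\section{Complements}

\subsection{The best constant for locally finite sets}

For a Cramér set, the proof of Proposition \ref{suff} gives $\mu_n(A) \leqslant q e^{-na}$, where $q$ depends on $\mu$ and $a$. For some sets, $q$ can be chosen uniformly. Let $A \subset \R^d$ have at least two points and meet each ball in a finite set. Its \emph{Helly number} $h(A) \leqslant +\infty$ is the least $h$ such that every finite family of convex sets with no common point in $A$ has a subfamily of at most $h$ sets with the same property. By Hoffman's theorem \cite{Hof79}, $h(A)$ is the supremum of the numbers of vertices of the polytopes which meet $A$ exactly in their vertices. Its link with convex sets disjoint from $A$ is studied in \cite{Ave13}.

\begin{Pro}
For such a set, $h(A)$ is the least $\kappa \leqslant +\infty$ such that
$$
\mu_n(A) \leqslant \kappa \exp\big(n \sup_A s\big)
$$
for all probabilities on $\R^d$ and all $n \geqslant 1$.
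\end{Pro}

\pf Let $-a > \sup_A s$ and let $U$ be a ball. Each point $x \in A \cap U$ lies in an open half-space $O_x$ on which $s < -a$. The convex sets $U \setminus O_x$ have no common point in $A$, so at most $h(A)$ of the $O_x$ suffice to cover $A \cap U$. Lemma \ref{conv} gives $\kappa \leqslant h(A)$.

Conversely, let $\mu$ be uniform on the $N$ vertices of a polytope as in Hoffman's theorem. Then $\mu_1(A) = 1$, while $s = -\log N$ at the vertices and $s = -\infty$ on the rest of $A$. So $\kappa \geqslant N$.\qed

\medskip

For instance, the best constant for $\mathbb{Z}^d$ is $2^d$, by Doignon's theorem $h(\mathbb{Z}^d) = 2^d$ \cite{Doi73}.

\subsection{An example where discrete laws do not suffice}

Let $S$ be a closed subset of the unit circle, and
$$
A = \{ (t\omega, t) \, ; \, \omega \in S, \ 0 < t \leqslant 1 \} \subset \R^3.
$$
No sequence $(x^j)$ is hollow in $A$. Indeed, it has a limit point in $A \cup \{0\}$, which belongs to every $H_m$; and if this point is $0$, then $x^1/m \in H_m \cap A$. So $A$ has the property \BLo. However, \emph{$A$ is a Cramér set if and only if $S$ is countable.}

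If $S$ is countable, $A \setminus \dom(\varphi)$ is a countable union of intervals, so \BL{} holds. If not, let $\mu = (\delta_0 + \rho)/2$, where $\rho$ is atomless on $S \times \{1\}$. Then $\mu_n(A) \geqslant 2^{-n}$. For $\lambda(u,v) = \theta(\langle \omega, u \rangle - v) + \theta' v$, we have $\lambda(t\omega, t) = \theta' t$, and $p(\lambda) \to -\log 2$ as $\theta \to +\infty$. Since $\theta'$ is arbitrary, $s = -\infty$ on $A$.

\subsection{On the role of the extra dimension}\label{extra}

The closed set $F = \{ (u,v) \, ; \, u \geqslant 1, \ v \leqslant 1/u \}$ is not a Cramér set, since the sequence $(j, 1/j)$ is hollow in it by Lemma \ref{clos}. Yet it satisfies \UB{} for every law on $\R^2$.

To see this, let $-a > \sup_F s$ and $K = \{ s \geqslant -a \}$. Suppose that $K$ contains points with $u \to +\infty$ and $v \to 0$. Then $s$ is non-decreasing in $u$, so $s \leqslant \sup_F s$ on $\{ v \leqslant 0 \}$. Also $p(0,-t) \geqslant -a$ for all $t \geqslant 0$, since $p(0,-t) \geqslant s(u,v) - tv$. Cramér's theorem for a half-line holds for every real law \cite{CeP11}, and gives
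$$
\lim_{n \to \infty} \frac1n \log \mu_n(v \leqslant 0) = \inf_{t \geqslant 0} p(0,-t) \geqslant -a.
$$
This contradicts Lemma \ref{conv}. As $K \cap F = \emptyset$, it follows that $K$ is disjoint from a quadrant $\{ u \geqslant R, \ v \leqslant 1/R \}$. The set $F$ is covered by this quadrant, by the convex subset $\{ u \geqslant 1, \ v \leqslant 0 \}$ of $F$, and by a compact subset of $F$. Hence $\limsup \frac1n \log \mu_n(F) \leqslant -a$.

The validity of the upper bound for all laws can therefore be lost when one dimension is added. By Theorem \ref{main}, nothing more is lost when further dimensions are added.

\end{document}
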